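# How Stable Can a Useful Adversary Be? Tight Limits of Variance Suppression Near a Valley of Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance suppression (VASSO) stabilizes the adversarial perturbation of sharpness-aware minimization (SAM). We determine how far such stabilization can go before the adversary stops affecting the solution. We consider $T$ steps of size $\Theta(T^{-1/2})$, with smooth i.i.d. minibatch losses, started on a nondegenerate valley of minimizers. Stability is measured by the movement between consecutive perturbations.

To end a constant distance from SGD, any adversary of radius $\rho$ must move by $\Omega(T^{-1/2})$ per step if $\rho=o(T^{-1/4})$, and by $\Omega(1/(\rho T))$ if $T^{-1/4}\lesssim\rho=o(1)$. Explicit examples attain both rates.

With radius $\Theta(T^{-1/2})$ and nondegenerate gradient noise, VASSO with averaging weight $\theta$ ends within $O(\sqrt\theta+T^{-1/4})$ of SGD. When the noise is also high-dimensional and concentrated, it approximates SAM with radius $\rho\sqrt{\theta(2-\theta)}$.

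Finally, on a noisy regression problem, no adversary of radius $o(T^{-1/4})$ that matches the flatness of SAM can asymptotically be more than $\sqrt2$ times as stable. VASSO approaches this constant in high dimension.

## 1 Introduction

Overparametrized models have whole valleys of minimizers, and the optimizer decides which one is returned. SAM [2] steers this choice toward flat minima by evaluating each gradient at an adversarially perturbed point. The perturbation is computed from a single minibatch, so it changes erratically between iterations.

Li, Zhang and Giannakis [1] regard this instability as a defect, because the adversary of one batch can be a *friend* of the others. Their remedy, VASSO, builds the perturbation from a moving average of gradients with weight $\theta$. They prove that, for long runs, the error bound on the estimated sharpness shrinks by roughly $\sqrt\theta$. They also show numerically that consecutive perturbations stay closer together. Their analysis gives this gain at no cost in convergence rate.

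Convergence, however, does not say whether the adversary still helps to select the minimizer. We therefore ask: *how stable can an adversary be while still changing the solution?* The assumptions behind our answers are in Section 2, and our contributions are the following.

❖ **A tight lower bound for all adversaries.** The table gives the least per-step movement with which an adversary can end a constant distance from SGD. The lower bounds hold on every valley, even for adversaries that know the population loss. Each is attained on an explicit valley, by an adversary that lowers sharpness by a constant.

| Radius | Least movement |
|---|---|
| $\rho=o(T^{-1/2})$ | none suffices |
| $T^{-1/2}\lesssim\rho=o(T^{-1/4})$ | $\Theta(T^{-1/2})$ |
| $C_0T^{-1/4}\le\rho=o(1)$, with $C_0$ a large constant | $\Theta(1/(\rho T))$ |

❖ **What VASSO gives up.** Under the schedule of [1] and nondegenerate noise, the bound on VASSO's effect shrinks by the same factor $\sqrt\theta$ as its stability bound. For high-dimensional concentrated noise, VASSO acts as SAM with a smaller radius.

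❖ **An exact constant.** On a regression problem with label noise, we find the asymptotically optimal tradeoff between movement and flatness for radii $o(T^{-1/4})$. At equal flatness, the possible stability gain over SAM is $\sqrt2$. VASSO attains the tradeoff in the high-dimensional limit.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\partial$ denotes a derivative. Positive constants $c,C$ may change between lines. They depend only on the constants in the assumptions in force, and on $\eta_0$ and $\rho_0$ where these appear. In particular, they do not depend on the dimension.

## 2 The method, the valley, and the metric

### 2.1 The method

Let $f=\mathbb E_{\mathcal B}f_{\mathcal B}$ and $g_{\mathcal B}=\nabla f_{\mathcal B}$. Draw i.i.d. batches $\mathcal B_t$ and write $g_t=g_{\mathcal B_t}$. The generic SAM iteration is
$$x_{t+1}=x_t-\eta\,g_t(x_t+\epsilon_t),\qquad \|\epsilon_t\|\le\rho,\qquad \eta=\eta_0/\sqrt T,\qquad 0\le t<T. \tag{1}$$

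Let $(\mathcal F_t)$ be a filtration such that $\mathcal B_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. An **adversary** is any sequence in the $\rho$-ball with $\epsilon_t$ measurable with respect to $\mathcal F_{t+1}$. It may know $f$ and inspect the current batch without restriction. It is **predictable** if $\epsilon_t$ is $\mathcal F_t$-measurable.

Set
$$d_{-1}=0,\qquad d_t=(1-\theta)d_{t-1}+\theta g_t(x_t),\qquad u_t=\frac{d_t}{\|d_t\|},\qquad v_t=\frac{g_t(x_t)}{\|g_t(x_t)\|},$$
where $0/\|0\|$ is a fixed unit vector. SGD uses $\epsilon_t=0$, SAM uses $\rho v_t$, and VASSO uses $\rho u_t$. The efficient variant eVASSO uses $I_t\rho u_t$, with independent Bernoulli$(p)$ variables $I_t$. Thus VASSO is the case $p=1$.

### 2.2 The valley

Let $\mathcal M$ be a closed set on which $f=0$. Write $\operatorname{dist}(x)$ for the distance to $\mathcal M$, and let $U=\{x:\operatorname{dist}(x)<R\}$. All runs start from a common point $x_0\in\mathcal M$.

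**Assumption 1 (smooth batches).** On $U$, each $g_{\mathcal B}$ is $C^2$, and $g_{\mathcal B}$ and its first two derivatives are bounded by $L\ge1$. Moreover, $\mathbb Eg_{\mathcal B}=\nabla f$.

**Assumption 2 (nondegenerate valley).** For some $\mu>0$, we have $\mu\operatorname{dist}(x)^2\le f(x)$ and $\mu f(x)\le\|\nabla f(x)\|^2$ on $U$. There is a $C^4$ map $\Phi$ on $U$, with derivatives of orders one to four bounded by $L$, that fixes every point of $\mathcal M$ and satisfies $\partial\Phi\,\nabla f=0$.

The standard example is a smooth loss with a compact manifold of minimizers and a positive definite Hessian in the normal directions. There, $\Phi(x)$ is the limit of gradient flow from $x$ [3, 5]. In our examples we write $\Phi$ down explicitly.

The next assumption is used only for the results on VASSO.

**Assumption 3 (nondegenerate noise).** For $x\in\mathcal M$, the covariance $\Sigma(x)=\mathbb E\,g_{\mathcal B}(x)g_{\mathcal B}(x)^\top$ satisfies $\operatorname{tr}\Sigma\ge\max\{3\|\Sigma\|,\sigma_0^2\}$, where $\sigma_0>0$.

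### 2.3 The metric

Two notions of stability appear in [1]. The first, $\delta$-stability, bounds $\rho\,\mathbb E\big|\|v\|-\|\nabla f(x_t)\|\big|$, where $v$ is the slope used to form $\epsilon_t$. This notion alone cannot constrain the iterates. The slope $v=T^{-1/4}g_t(x_t)$ reproduces SAM exactly, yet by [1, Theorem 1] its time-averaged $\delta$ is $O(\rho T^{-1/4})$. That is below the best value, of order $\rho T^{-1/12}$, of the guarantee for VASSO in [1, Theorem 3].

We therefore use the second notion, the distance between consecutive perturbations plotted in [1, Fig. 4].

**Definition 1.** The *movement* $M$ and the *innovation* $\iota$ of an adversary are given by
$$M^2=\frac1T\sum_{t=1}^{T-1}\mathbb E\|\epsilon_t-\epsilon_{t-1}\|^2,\qquad \iota=\inf_{\bar\epsilon}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\epsilon_t-\bar\epsilon_t\|,$$
where $\bar\epsilon$ ranges over predictable adversaries. The *gap* between two runs $x_t,z_t$ on the same batches is $\mathbb E\min\{1,\|x_T-z_T\|\}$.

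Taking $\bar\epsilon_t=0$ or $\bar\epsilon_t=\epsilon_{t-1}$ shows that $\iota\le\min\{\rho,M+\rho/T\}$. A vanishing gap means that every bounded Lipschitz statistic of the output, such as a bounded Lipschitz test loss, has asymptotically the same mean in both runs.

## 3 The price of stability

### 3.1 A bound for every adversary

Throughout, put $r=\rho+T^{-1/4}$.

**Theorem 1 (stable adversaries have little effect).** *Under Assumptions 1–2, if $\rho\le c$ and $T\ge C$, every adversary satisfies*
$$\operatorname{gap}(\text{adversary},\text{SGD})\le C\Big[r+\min\big\{\sqrt T(\iota+r\rho),\ TrM\big\}\Big].$$

The two entries of the minimum have different origins. The first says that a perturbation acts to first order only through its dependence on the current batch. The second says that the learner can undo a slow perturbation by moving so that $x_t+\epsilon_t$, rather than $x_t$, lies in the valley.

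**Corollary 1 (necessary movement).** *Under Assumptions 1–2:*

1. *If $\rho=o(T^{-1/4})$, the gap between any predictable adversary and SGD tends to zero.*
2. *For each $\Delta>0$ there are $c_1,c_2>0$ such that, for large $T$, a gap of at least $\Delta$ from SGD implies*
$$\min\{\rho,M\}\ge c_2T^{-1/2}\quad\text{if }\rho\le c_1T^{-1/4},\qquad\quad M\ge \frac{c_2}{\rho T}\quad\text{if }c_1T^{-1/4}\le\rho\le c_1.$$

**Friendliness is not the deciding factor here.** In [1], perturbing with an independent batch (SAM-db) is observed to remove almost all of SAM's benefit. This is attributed to friendliness. SAM-db is predictable, so part 1 proves such a collapse in our setting. But the exact maximizer of $f(x_t+\epsilon)$ is also predictable. At these radii, the least friendly adversary of all collapses to SGD as well.

### 3.2 Larger radii allow slower adversaries

The jump at $\rho\asymp T^{-1/4}$ is real. Consider the noiseless loss on $\mathbb R^2$
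$$f=\tfrac12h^2,\qquad h(y)=\tfrac12(y_1^2+2y_2^2-1),\qquad x_0=(0,1/\sqrt2). \tag{2}$$
Along the ellipse $h=0$, the sharpness $\lambda_{\max}(\nabla^2f)=1+2y_2^2$ ranges over $[1,2]$. Gradient descent stays at $x_0$, which is a sharpest minimizer.

**Theorem 2 (a rotating adversary).** *Problem (2) satisfies Assumptions 1–2. Let $\eta_0=1$. There are absolute constants $c_0,C_0>0$ such that, whenever $C_0T^{-1/4}\le\rho\le c_0$, some deterministic sequence satisfies*
$$\|\epsilon_t\|=\rho,\qquad\|\epsilon_t-\epsilon_{t-1}\|\le \frac{C_0}{\rho T},\qquad\lambda_{\max}(\nabla^2f(x_T))=1+O(\rho).$$

This adversary rotates slowly and then stops. Each turn advances the iterate along the valley by about the valley's curvature times the area swept. The construction is tailored to (2), and its purpose is to show that Theorem 1 is tight.

At $\rho=C_0T^{-1/4}$, the movement is $O(T^{-3/4})$. The iterates still satisfy $\|\nabla f(x_t)\|^2=O(T^{-1/2})$, which is the rate of [1, Theorem 1].

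## 4 VASSO revisited

This section uses the radius $\rho=\rho_0/\sqrt T$ of the theorems in [1].

**Theorem 3 (suppressing variance suppresses the effect).** *Under Assumptions 1–3, for $T\ge C$ and all $\theta\in(0,1)$ and $p\in[0,1]$,*
$$\operatorname{gap}(\text{eVASSO},\text{SGD})\le C\big(p\sqrt\theta+T^{-1/4}\big).$$

Here $\theta$ may depend on $T$. The choice $\theta\asymp T^{-1/6}$ optimizes the stability guarantee of [1, Theorem 3], and it leaves VASSO within $O(T^{-1/12})$ of SGD.

For fixed $\theta$, the remaining effect can be identified. Put $\sigma(x)^2=\mathbb E\|g_{\mathcal B}(x)\|^2$. Let $\kappa$ be such that, on $\mathcal M$ and for independent batches $\mathcal B,\mathcal B'$,
$$\operatorname{Var}\|g_{\mathcal B}\|^2\le\kappa^2\sigma^4,\qquad\mathbb E\langle g_{\mathcal B},g_{\mathcal B'}\rangle^2\le\kappa^2\sigma^4. \tag{3}$$
Thus $\kappa$ is small when batch gradients have concentrated norms and are nearly orthogonal. Write $\gamma=\sqrt{\theta(2-\theta)}$.

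**Theorem 4 (effective radius).** *Under Assumptions 1–3 and (3), for fixed $\theta$ and $p$,*
$$\limsup_{T\to\infty}\ \operatorname{gap}\big(\text{eVASSO with radius }\rho,\ \text{SAM with radius }p\gamma\rho\big)\le C\kappa.$$
*The constant does not depend on $\theta$ or $p$.*

For example, $\theta=0.4$ corresponds to SAM with radius $0.8\rho$, and $\theta=0.2$ to radius $0.6\rho$. In this regime, a comparison of VASSO and SAM at equal radius is a comparison at unequal regularization strength.

## 5 The exact stability–flatness tradeoff

We now compare adversaries at equal flatness. Let $x=(s,w)\in\mathbb R\times\mathbb R^n$ with $n\ge3$, and take
$$f_{\mathcal B}(s,w)=\tfrac12\|a(s)w+\xi\|^2-\tfrac12,\qquad x_0=(4,0),\qquad\eta_0=1. \tag{4}$$
The label noise $\xi$ is uniform on the unit sphere. The fixed function $a$ is smooth with bounded derivatives, and it satisfies
$$\tfrac12\le a\le6,\qquad 0\le a'\le1,\qquad a(s)=s\ \text{ on }[1,5].$$
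Near $x_0$, this is a two-layer linear model.

The valley is $\{w=0\}$, and the sharpness at $(s,0)$ is $a(s)^2$. We score a run by $S_T=\mathbb E\,a(s_T)$, so smaller is flatter. Put $\beta=2(1-e^{-1/2})$. An adversary has *budget* $B$ if $\mathbb E\|\epsilon_t-\epsilon_{t-1}\|^2\le B^2$ for all $T^{1/4}\le t<T$. The first $T^{1/4}$ steps are left free for warm-up.

**Theorem 5 (the optimal tradeoff).** *On problem (4), the following hold as $T\to\infty$.*

1. *If $\rho=o(T^{-1/4})$, every adversary with budget $B$ satisfies*
$$S_T\ge4e^{-1/2}-\beta\sqrt T\,B-o(1).$$
*If also $\|\epsilon_t\|=\rho$ for all $t$ and $B\le\sqrt2\rho$, then $B$ can be replaced by $B\sqrt{1-B^2/(4\rho^2)}$.*

2. *SAM with radius $\varrho/\sqrt T$, where $0\le\varrho\le1$, has $S_T\to4e^{-1/2}-\beta\varrho$. Its least budget is $(\sqrt2+o(1))\varrho/\sqrt T$.*

3. *Fix $\theta$ and $\rho=\rho_0/\sqrt T$ with $\gamma\rho_0\le1$. VASSO has*
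$$S_T=4e^{-1/2}-\beta\gamma\rho_0+O(n^{-1/2})+o(1),$$
*and its least budget satisfies $B^2/\rho^2=2\theta+O(n^{-1/2})+o(1)$.*

Substituting $B^2=2\theta\rho^2$ gives $B\sqrt{1-B^2/(4\rho^2)}=\gamma\rho$. Hence VASSO attains the second bound of part 1 for each $\theta$, as $T\to\infty$ and then $n\to\infty$.

**A factor of $\sqrt2$.** Fix $\varrho\in(0,1]$, and suppose an adversary of radius $o(T^{-1/4})$ is at least as flat as SAM with radius $\varrho/\sqrt T$. Parts 1 and 2 force its budget to be at least $1/\sqrt2-o(1)$ times that of SAM. VASSO with $\rho_0=\varrho/\gamma$ achieves the ratio $1/\sqrt{2-\theta}$ in the limit above. Letting $\theta\to0$ shows that the constant is sharp.

So VASSO's gain in stability is $1/\sqrt\theta$ at equal radius, but only $\sqrt{2-\theta}$ at equal flatness. Part 2 also supplies the upper bound in the middle row of the table in Section 1.

## 6 Other related works

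**Batch noise in SAM.** The weakness of full-batch perturbations was observed in [2, 8], and [9] links SAM's benefit to the noise component of the perturbation. The closest analysis is that of Luo et al. [6], which builds on [7]. Their weak SDE approximations over $O(1/\eta)$ steps show that minibatch SAM has a noise-dependent regularizer that full-batch perturbations lack. The idea that dependence on the current batch matters comes from these works. Our bounds cover arbitrary history-dependent adversaries over $\Theta(1/\eta^2)$ steps, and they give the optimal dependence on movement.

**Stability guarantees.** Upper bounds in the style of [1] have recently been obtained for federated and Muon variants [15, 16]. Deng and Pang [17] relate larger batch-to-batch variation to a smaller upper bound on sharpness, through linear stability. We know of no earlier lower bound on the movement that an adversary needs.

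**Motion along a valley.** Tracking $\Phi(x_t)$ is the method of Katzenberger [4] and of Li, Wang and Arora [3]. The flatness bias of SAM itself is studied in [10, 11]. The substitution $y_t=x_t+\epsilon_t$ appears in the study of anticorrelated noise [12]. The area effect behind Theorem 2 is a geometric phase, familiar from swimming at low Reynolds number [13] and from the Prytz planimeter [14].

## 7 Concluding remarks

Near a nondegenerate valley, an adversary must move in order to change the solution, and we have found the order of the least movement. On problem (4), at small radii and in high dimension, VASSO makes optimal use of its movement. Even so, it is at most $\sqrt2$ times as stable as an equally flat SAM.

These results concern plain SGD updates, i.i.d. batches, a start on the valley, and the step size analyzed in [1]. The constant $\sqrt2$ is a worst-case limit, proved on (4). The experiments in [1] use momentum, constant radii and full training runs, so they are outside our theorems. Theorem 4 suggests a control for such experiments, namely SAM with radius $p\rho\sqrt{\theta(2-\theta)}$.

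## Appendix: Deferred proofs

Fix a small constant $R_0\le\min\{1,R\}/(10L)$, and assume $\rho\le R_0$ and $L\eta\le R_0$. Consider two runs $x_t,z_t$ of (1) on the same batches, with adversaries $\epsilon_t,\epsilon_t'$ in the $\rho$-ball. Let $\tau$ be the first time at which either run is farther than $R_0$ from $\mathcal M$. Put
$$D_t=\operatorname{dist}(x_t)+\operatorname{dist}(z_t).$$
For a quantity at step $t$, write $\mathbb E^\circ X=\mathbb E[X\,1\{t<\tau\}]$. All one-step estimates below are made on the event $\{t<\tau\}$.

We use three elementary facts.

- $\|\nabla f(x)\|\le L\operatorname{dist}(x)$ on $U$.
- $\eta\le Cr^2$.
- A bounded function with bounded derivative on $U$ is Lipschitz on $\{\operatorname{dist}\le2R_0\}$. For nearby points, use the segment joining them. For distant points, use boundedness.

### A.1 Useful lemmas

**Lemma 1 (confinement).** *If $\rho\le c$ and $T\ge C$, then $\mathbb P(\tau\le T)\le C\eta$ and $\mathbb E^\circ D_t^2\le Cr^2$.*

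*Proof.* Let $\zeta_t=-\langle\nabla f(x_t),g_t(x_t)-\nabla f(x_t)\rangle1\{t<\tau\}$, which is a bounded martingale difference. Smoothness, Young's inequality and Assumption 2 give
$$\begin{aligned}f(x_{t+1})&\le f(x_t)-\eta\|\nabla f(x_t)\|^2+\eta\zeta_t+\eta L\rho\|\nabla f(x_t)\|+L^3\eta^2/2\\&\le(1-\mu\eta/2)f(x_t)+\eta\zeta_t+C\eta r^2.\end{aligned}$$
Since $f(x_0)=0$ and $f\ge0$ on $U$, induction gives $\mathbb E[f(x_t)1\{t\le\tau\}]\le Cr^2$. Together with $\mu\operatorname{dist}^2\le f$ and the same bound for $z_t$, this proves the second claim.

Unrolling the recursion also gives, for $t\le\tau$,
$$f(x_t)\le Cr^2+N_t,\qquad N_t=\eta\sum_{j<t}(1-\mu\eta/2)^{t-1-j}\zeta_j.$$
An exit of $x_t$ at time $t=\tau$ therefore requires $N_t\ge\mu R_0^2/2$. The squared coefficients in $N_t$ sum to $O(\eta)$, so Azuma's inequality bounds this probability by $e^{-c/\eta}$. A union bound over both runs and all $t\le T$ proves the first claim. ∎

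The main tool is a corrected version of $\Phi$:
$$\Psi(x,b)=\Phi(x+b)-\partial\Phi(\Phi(x+b))\,b,\qquad\operatorname{dist}(x)\le2R_0,\quad\|b\|\le\rho.$$
For $y=x+b$ we have $\|\Phi(y)-y\|\le(L+1)\operatorname{dist}(y)$. Hence the segment from $y$ to $\Phi(y)$ lies in $U$, and $\Psi$ is well defined. Its derivatives of orders one to three are bounded, $\Psi(x,0)=\Phi(x)$, and
$$\partial_x\Psi(x,b)\nabla f(x+b)=0,\qquad\|\Psi(x,b)-x\|+\|\partial_b\Psi(x,b)\|\le C(\operatorname{dist}(x)+\rho). \tag{5}$$
The identity holds because $\Psi$ depends on $x$ only through $\Phi(x+b)$. The bound on $\partial_b\Psi$ follows from
$$\partial_b\Psi=\partial\Phi(y)-\partial\Phi(\Phi(y))-\partial^2\Phi(\Phi(y))[\partial\Phi(y)\,\cdot\,,b].$$
Thus $\Psi$ is conserved by the flow with a frozen perturbation, and it changes little when the perturbation changes.

**Lemma 2 (comparison).** *Let $b_t$ be predictable, with $b_0=0$ and $\|b_t\|\le\rho$. Define*
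$$e_t=\Psi(x_t,b_t)-\Phi(z_t),\qquad\psi_t=\sqrt{\|e_t\|^2+r^2},\qquad W_t=\psi_t+D_t,$$
$$Y_t=\partial_x\Psi(x_t,b_t)\,g_t(x_t+\epsilon_t)-\partial\Phi(z_t)\,g_t(z_t+\epsilon'_t),$$
*and $\bar\psi_t=\mathbb E\psi_{t\wedge\tau}$. Then $\|x_t-z_t\|\le CW_t$ for $t<\tau$, the gap is at most $C\bar\psi_T$, and $\bar\psi_0=r$. Moreover,*
$$\bar\psi_{t+1}\le(1+C\eta^2)\bar\psi_t+C\eta^2r+\eta\,\mathbb E^\circ\|\mathbb E_tY_t\|+Cr\big(\mathbb E\|b_{t+1}-b_t\|^2\big)^{1/2}. \tag{6}$$

*Proof.* The first assertions follow from (5) and Lemma 1. In particular, $\|Y_t\|\le CW_t$.

Expand $\Psi(\cdot,b_t)$ and $\Phi$ to second order along their respective steps. The two quadratic terms differ by $O(\eta^2W_t)$, and the remainders are $O(\eta^3)=O(\eta^2W_t)$. Therefore
$$e_{t+1}=e_t-\eta Y_t+J_t+O(\eta^2W_t),\qquad J_t=\Psi(x_{t+1},b_{t+1})-\Psi(x_{t+1},b_t).$$
By (5), $\|J_t\|\le C(D_t+r)\|b_{t+1}-b_t\|$.

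Jensen's inequality controls the centered part of $Y_t$:
$$\mathbb E_t\sqrt{\|e_t-\eta(Y_t-\mathbb E_tY_t)\|^2+r^2}\le\sqrt{\psi_t^2+C\eta^2W_t^2}\le\psi_t+C\eta^2W_t^2/\psi_t.$$
Since $\psi_t\ge r$, we have $W_t\le W_t^2/\psi_t\le2\psi_t+2D_t^2/r$. The map $e\mapsto\sqrt{\|e\|^2+r^2}$ is 1-Lipschitz, so
$$\mathbb E_t\psi_{t+1}\le(1+C\eta^2)\psi_t+C\eta^2D_t^2/r+\eta\|\mathbb E_tY_t\|+\mathbb E_t\|J_t\|.$$
Take expectations, and use Lemma 1 and Cauchy–Schwarz. ∎

The next two lemmas concern eVASSO under Assumption 3. Put $q=1-\theta$ and $m_t=d_t/\theta$, so that $m_t=qm_{t-1}+g_t(x_t)$.

The matrix $Q(x)=\mathbb Eg_{\mathcal B}(x)g_{\mathcal B}(x)^\top$ is locally $2L^2$-Lipschitz in trace norm. On $\mathcal M$ it satisfies $\operatorname{tr}Q-2\|Q\|\ge\sigma_0^2/3$. We shrink $R_0$ so that $\operatorname{tr}Q-2\|Q\|\ge\sigma_0^2/4$ within distance $3R_0$ of $\mathcal M$. In that region, $\sigma(x)\ge\sigma_0/2$ as well.

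**Lemma 3 (movement of VASSO).** *Uniformly in $\theta$ and $p$,*
$$\frac1T\sum_{t<T}\mathbb E\|u_t-u_{t-1}\|^2\le C\Big(\theta+r^2+\frac{\log T}T\Big).$$

*Proof.* The claim is trivial for $\theta>1/2$, so let $\theta\le1/2$. For a constant $K\ge L^2$, put
$$\ell(m)=\log(K+\|m\|^2),\qquad\hat m=qm_{t-1},\qquad N=K+\|\hat m\|^2.$$
With $g=g_t(x_t)$, Taylor's formula gives
$$\ell(m_t)\ge\ell(\hat m)+\frac{2\langle\hat m,g\rangle}N+\frac{\|g\|^2}N-\frac{2\langle\hat m,g\rangle^2}{N^2}-\frac{CL^3}{N^{3/2}}.$$
We bound the terms on the right in turn.

- We have $\ell(\hat m)\ge\ell(m_{t-1})+2\log q\ge\ell(m_{t-1})-4\theta$.
- The linear term has conditional mean at least $-2LD_t/\sqrt N\ge-\sigma_0^2/(16N)-CD_t^2$.
- The two quadratic terms together have conditional mean at least $\sigma_0^2/(4N)$.
- For a large enough constant $K$, the last term is at least $-\sigma_0^2/(8N)$.

Hence
$$\frac{\sigma_0^2}{16N}\le\mathbb E_t\ell(m_t)-\ell(m_{t-1})+4\theta+CD_t^2.$$
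Also, $\|u_t-u_{t-1}\|^2\le\min\{4,4L^2/\|\hat m\|^2\}\le C/N$.

Sum over $t<\tau\wedge T$. In this range $\|m_t\|\le LT$, so the telescoping terms contribute $O(\log T)$. Lemma 1 handles $D_t^2$ and the event $\{\tau\le T\}$. ∎

**Lemma 4 (geometry of the average).** *Assume (3), fix $\theta$, and let $\rho=\rho_0/\sqrt T$. Uniformly over $T^{1/4}\le t<T$,*
$$\mathbb E^\circ\|u_t-qu_{t-1}-\gamma v_t\|\le4\kappa+o(1).$$
*Moreover, for any run of (1), $\mathbb E^\circ\|v_t-g_t(x_t)/\sigma(x_t)\|\le\sqrt2\kappa+o(1)$.*

*Proof.* Let $K=\lfloor T^{1/5}\rfloor$ and $t\ge K$. Let $\bar x$ be a nearest point of $\mathcal M$ to $x_{t-K}$, and put
$$\tilde m=\sum_{k=0}^Kq^kg_{t-k}(\bar x).$$
On $\{t<\tau\}$, the iterates $x_{t-K},\dots,x_t$ lie within $D_{t-K}+LK\eta$ of $\bar x$. By Lemma 1, both $\|m_t-\tilde m\|$ and $|\sigma(x_t)-\sigma(\bar x)|$ have $\mathbb E^\circ$-mean $o(1)$.

Given $\mathcal F_{t-K}$, the vectors $g_{t-k}(\bar x)$ are i.i.d. and centered. Since $\gamma^2=1-q^2$, the conditional mean of $\|\tilde m\|^2$ is $\sigma(\bar x)^2/\gamma^2+o(1)$. The distinct terms in the expansion of $\|\tilde m\|^2$ are uncorrelated. By (3), its conditional variance is therefore at most
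$$\kappa^2\sigma(\bar x)^4\Big(\sum_kq^{4k}+4\sum_{j<k}q^{2j+2k}\Big)\le\frac{2\kappa^2\sigma(\bar x)^4}{\gamma^4}.$$
Using $|y-1|\le|y^2-1|$ for $y\ge0$, we obtain
$$\mathbb E^\circ\Big\|u_t-\frac{\gamma m_t}{\sigma(x_t)}\Big\|=\mathbb E^\circ\Big|1-\frac{\gamma\|m_t\|}{\sigma(x_t)}\Big|\le\sqrt2\kappa+o(1).$$
The case $\theta=1$ of this calculation is the second claim.

For the first claim, multiply $m_t=qm_{t-1}+g_t(x_t)$ by $\gamma/\sigma(x_t)$ and replace each term by its unit-vector approximation. Here $\sigma(x_t)-\sigma(x_{t-1})=O(\eta)$ and $\|m_{t-1}\|\le L/\theta$. The total error is at most $\sqrt2(1+q+\gamma)\kappa+o(1)\le4\kappa+o(1)$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Let $z_t$ be SGD. The $z$-term of $Y_t$ then has conditional mean zero. We apply Lemma 2 twice, noting that $(1+C\eta^2)^T\le C$.

*First choice: $b_t=0$.* For any predictable adversary $\bar\epsilon_t$, we have $\mathbb E_tg_t(x_t+\bar\epsilon_t)=\nabla f(x_t+\bar\epsilon_t)$. Since $\partial\Phi\nabla f=0$,
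$$\begin{aligned}\mathbb E_tY_t={}&\partial\Phi(x_t)\,\mathbb E_t[g_t(x_t+\epsilon_t)-g_t(x_t+\bar\epsilon_t)]\\&+[\partial\Phi(x_t)-\partial\Phi(x_t+\bar\epsilon_t)]\nabla f(x_t+\bar\epsilon_t).\end{aligned}$$
Its norm is at most $C\,\mathbb E_t\|\epsilon_t-\bar\epsilon_t\|+C\rho(D_t+\rho)$. Summing (6) and taking the infimum over $\bar\epsilon$ bounds the gap by $C[r+\sqrt T(\iota+r\rho)]$.

*Second choice: $b_t=\epsilon_{t-1}$ for $t\ge1$.* By (5),
$$\mathbb E_tY_t=\partial_x\Psi(x_t,b_t)\,\mathbb E_t[g_t(x_t+\epsilon_t)-g_t(x_t+b_t)].$$
Its norm is at most $C\,\mathbb E_t\|b_{t+1}-b_t\|$. By Cauchy–Schwarz,
$$\sum_{t<T}\big(\mathbb E\|b_{t+1}-b_t\|^2\big)^{1/2}\le\rho+TM.$$
As $\eta\le Cr$, summing (6) bounds the gap by $C[r+TrM]$. This proves Theorem 1.

Part 1 of the corollary follows from $\iota=0$ and $\sqrt Tr\rho\to0$.

For part 2, first let $\rho\le c_1T^{-1/4}$. Then $\sqrt Tr\rho\le c_1(1+c_1)$. If $c_1$ is small and $T$ is large, Theorem 1 forces $\sqrt T\iota\ge\Delta/(2C)$. Now use $\iota\le\min\{\rho,M+\rho/T\}$.

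Next let $c_1T^{-1/4}\le\rho\le c_1$. Then $Cr\le\Delta/2$, so Theorem 1 forces $TrM\ge\Delta/(2C)$. Now use $r\le(1+1/c_1)\rho$. ∎

### A.3 Proof of Theorem 2

**The assumptions.** Near the ellipse, $\|\nabla h\|$ is bounded below and $|h|\asymp\operatorname{dist}$. Define $\Phi(y)=(y_1e^u,y_2e^{2u})$, where $u$ is the unique root of
$$y_1^2e^{2u}+2y_2^2e^{4u}=1.$$
This map is smooth by the implicit function theorem, and it is constant along the flow of $\nabla h=(y_1,2y_2)$. Assumptions 1–2 follow.

Parametrize the ellipse counterclockwise by arclength $s$, starting from $x_0$. Let $\mathbf t(s),\mathbf n(s)$ be its positively oriented unit tangent and normal. Then $\mathbf t'=k\mathbf n$, with curvature $k\ge k_0>0$. The flattest point $(-1,0)$ is first reached at some $s^*>0$.

Let $\phi(y)$ be the arclength coordinate of $\Phi(y)$, lifted continuously along the trajectory. Then
$$\langle\nabla\phi,\nabla f\rangle=0,\qquad\nabla\phi(y)=\mathbf t(\phi(y))+O(|h(y)|).$$

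**The adversary.** Put $y_t=x_t+\epsilon_t$, $s_t=\phi(y_t)$ and $h_t=h(y_t)$. Set
$$K=4(s^*+1)/k_0,\qquad\omega=K/(\rho^2T).$$
Start with $\epsilon_0=(\rho,0)$, and rotate it counterclockwise by the angle $\omega$ at each step. Freeze it at the first time $N$ at which $s_N\ge s^*$.

The increments $\delta_t=\epsilon_{t+1}-\epsilon_t$ satisfy $\|\delta_t\|\le\rho\omega=K/(\rho T)$. Take $C_0\ge K$ large and $c_0$ small. Then $\omega/\eta\le K/C_0^2$ and $\rho$ are both as small as needed below.

**Distance from the valley.** We have $y_{t+1}=y_t-\eta h_t\nabla h(y_t)+\delta_t$. When $|h|\le1/4$, we also have $\|\nabla h\|^2\ge1+2h\ge1/2$. By induction,
$$|h_{t+1}|\le(1-\eta/4)|h_t|+C\|\delta_t\|,\qquad|h_t|\le C\rho(1-\eta/4)^t+C\rho\omega/\eta\le C\rho. \tag{7}$$

**Motion along the valley.** Taylor's formula gives
$$s_{t+1}-s_t=\langle\mathbf t(s_t),\delta_t\rangle+O(E_t),\qquad E_t=|h_t|\|\delta_t\|+\|\delta_t\|^2+\eta^2h_t^2.$$
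To remove the oscillating part, define
$$\Gamma(s,\epsilon)=s-\langle\mathbf t,\epsilon\rangle+\tfrac12k\langle\mathbf t,\epsilon\rangle\langle\mathbf n,\epsilon\rangle.$$
Its derivatives are
$$\partial_s\Gamma=1-k\langle\mathbf n,\epsilon\rangle+O(\rho^2),\qquad\nabla_\epsilon\Gamma=-\mathbf t+\tfrac12k\big(\langle\mathbf n,\epsilon\rangle\mathbf t+\langle\mathbf t,\epsilon\rangle\mathbf n\big).$$
Writing $\Gamma_t=\Gamma(s_t,\epsilon_t)$, we obtain
$$\Gamma_{t+1}-\Gamma_t=\tfrac12k\big(\langle\mathbf t,\epsilon_t\rangle\langle\mathbf n,\delta_t\rangle-\langle\mathbf n,\epsilon_t\rangle\langle\mathbf t,\delta_t\rangle\big)+O(E_t+\rho^2\|\delta_t\|).$$
Before freezing, the expression in the first parentheses equals $\det(\epsilon_t,\epsilon_{t+1})=\rho^2\sin\omega$. By (7), the errors over $T$ steps sum to at most
$$C\rho^2+CT\rho^2\omega\,(\omega/\eta+\rho).$$

Suppose $N>T$. Since $\Gamma_t-s_t=O(\rho)$ and $s_0=O(\rho)$, we would have $s_T\ge k_0K/4-C\rho>s^*$, a contradiction. Hence $N\le T$ and $s_N=s^*+O(\rho)$.

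After freezing, $h_t$ decays geometrically, so $s_t$ changes by only $O(\sum_t\eta^2h_t^2)=O(\eta\rho^2)$. Thus $x_T=(-1,0)+O(\rho)$, where the sharpness is $1+O(\rho)$. ∎

### A.4 Proof of Theorem 3

Include $I_t$ in $\mathcal F_t$, and take $\bar\epsilon_t=I_t\rho u_{t-1}$. The variable $I_t$ is independent of $(u_t,u_{t-1})$. Since $r=O(T^{-1/4})$, Lemma 3 gives
$$\iota\le\frac{p\rho}T\sum_{t<T}\mathbb E\|u_t-u_{t-1}\|\le Cp\rho\big(\sqrt\theta+T^{-1/4}\big).$$
Substitute this into Theorem 1 and use $\sqrt T\rho=\rho_0$. ∎

### A.5 Proof of Theorem 4

Let $x_t$ be eVASSO, and let $z_t$ be SAM with $\epsilon_t'=p\gamma\rho v_t'$, where $v_t'=g_t(z_t)/\|g_t(z_t)\|$. This time, draw $I_t$ independently of $\mathcal F_t$ and $\mathcal B_t$. Apply Lemma 2 with $b_t=0$.

Expand both batch gradients to first order in the perturbation. The unperturbed terms have conditional mean zero because $\partial\Phi\nabla f=0$. Replacing $z_t$ by $x_t$ in the coefficients costs $O(\rho W_t)$. Hence
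$$\mathbb E_tY_t=p\rho\,\partial\Phi(x_t)\,\mathbb E_t\big[\partial g_t(x_t)(u_t-\gamma v_t')\big]+O(\rho W_t).$$

Differentiating $\partial\Phi\nabla f=0$ shows that
$$\partial\Phi(x_t)\nabla^2f(x_t)u_{t-1}=-\partial^2\Phi(x_t)[\nabla f(x_t),u_{t-1}]=O(D_t).$$
We may therefore subtract the predictable vector $qu_{t-1}$ inside the expectation. This gives
$$\|\mathbb E_tY_t\|\le C\rho\big(\mathbb E_t\|u_t-qu_{t-1}-\gamma v_t'\|+W_t\big).$$

The map $x\mapsto g_t(x)/\sigma(x)$ is Lipschitz near $\mathcal M$. Applying the second claim of Lemma 4 to both runs gives
$$\mathbb E^\circ\|v_t-v_t'\|\le2\sqrt2\kappa+o(1)+C\,\mathbb E^\circ W_t.$$
Also, $\mathbb E^\circ W_t\le C\bar\psi_t$ by Lemma 1. The first claim of Lemma 4, together with $\eta\rho=O(1/T)$, now turns (6) into
$$\bar\psi_{t+1}\le(1+C/T)\bar\psi_t+C(\kappa+o(1))/T\qquad(t\ge T^{1/4}).$$
For earlier $t$, the same inequality holds with $\kappa+o(1)$ replaced by $1$, and these steps contribute $O(T^{-3/4})$ in total. Thus $\bar\psi_T\le C\kappa+o(1)$. ∎

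### A.6 Proof of Theorem 5

**The assumptions.** Here $f=a^2\|w\|^2/2$ and
$$g_{\mathcal B}=\big(a'\langle w,aw+\xi\rangle,\ a(aw+\xi)\big).$$
Let $\chi(u,s)$ be the time-$u$ flow of the scalar field $-a'/(2a)$, started at $s$. Put $\Phi(s,w)=(\chi(\|w\|^2,s),0)$. The flow identity $\partial_u\chi=-(a'/2a)\,\partial_s\chi$ gives $\partial\Phi\nabla f=0$.

On the valley, $g_{\mathcal B}=(0,a\xi)$. Assumptions 1–3 therefore hold with $R=1$ and constants independent of $n$. Condition (3) holds with $\kappa=n^{-1/2}$.

**One step.** Let $A(x)=a(\chi(\|w\|^2,s))$ and $A_t=A(x_t)$. Then $\langle\nabla A,\nabla f\rangle=0$ and $A=a(s)+O(\|w\|^2)$. At $w=0$,
$$\nabla A=(a',0),\qquad\nabla^2_{ww}A=-(a'^2/a)I,\qquad\langle\nabla A,\partial g_t\,\epsilon\rangle=a'^2\langle\xi_t,\epsilon^w\rangle,$$
where $\epsilon^w$ is the $w$-component of $\epsilon$. Put $\pi_t=\mathbb E_t\langle\xi_t,\epsilon_t^w\rangle$. A second-order expansion gives
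$$\mathbb E_tA_{t+1}=A_t-a'(s_t)^2\Big(\frac{\eta^2A_t}2+\eta\pi_t\Big)+O\big(\eta(\rho+\eta)(r+\|w_t\|)\big). \tag{8}$$
By Lemma 1, the errors before time $\tau\wedge T$ have total expected absolute value $O((\sqrt T\rho+1)r)$. This is $o(1)$ when $\rho=o(T^{-1/4})$. The same lemma gives $S_T=\mathbb EA_{T\wedge\tau}+o(1)$.

**Part 1.** We may assume $B\le2\rho$. Since $\xi_t$ is a unit vector with $\mathbb E_t\xi_t=0$, every constant $\alpha$ satisfies
$$\mathbb E|\pi_t|\le\big(\mathbb E\|\epsilon_t-\alpha\epsilon_{t-1}\|^2\big)^{1/2}.$$
Taking $\alpha=1$ gives $\mathbb E|\pi_t|\le B$ for $t\ge T^{1/4}$.

On the sphere, take instead $\alpha=1-B^2/(2\rho^2)\in[0,1]$. Then
$$\mathbb E\|\epsilon_t-\alpha\epsilon_{t-1}\|^2=\alpha\,\mathbb E\|\epsilon_t-\epsilon_{t-1}\|^2+(1-\alpha)^2\rho^2\le B^2\Big(1-\frac{B^2}{4\rho^2}\Big).$$

Since $a'^2\le1$ and $A>0$, equation (8) implies
$$\mathbb EA_{(t+1)\wedge\tau}\ge\Big(1-\frac1{2T}\Big)\mathbb EA_{t\wedge\tau}-\eta\,\mathbb E|\pi_t|-C\eta(\rho+\eta)r.$$
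Unroll this inequality from $A_0=4$, using
$$\Big(1-\frac1{2T}\Big)^T\to e^{-1/2},\qquad\eta\sum_{j<T}\Big(1-\frac1{2T}\Big)^j=\sqrt T\big(\beta+O(1/T)\big).$$
The warm-up steps contribute at most $C\eta\rho T^{1/4}=o(1)$. Both bounds follow.

**Part 2.** We have $v_t=(0,\xi_t)+O(\|w_t\|)$. Therefore $\mathbb E\langle v_t,v_{t-1}\rangle=O(r)$, which gives the stated budget. It also follows that $\pi_t=\rho+O(\rho\|w_t\|)$.

The martingale increments $A_{t+1}-\mathbb E_tA_{t+1}$ are $O(\eta(r+\|w_t\|))$, because $\nabla A$ is orthogonal to $g_t$ on the valley. By Doob's inequality and Lemma 1, their partial sums up to $\tau\wedge T$ tend uniformly to zero in probability. So do the accumulated errors in (8).

For small $R_0$, the condition $A_t\in[1.5,4.5]$ implies $s_t\in[1,5]$, and hence $a'(s_t)=1$. Until $A_t$ leaves this interval, the discrete Gronwall inequality shows that it stays within $o(1)$, in probability, of the solution of
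$$\hat A_{t+1}=\Big(1-\frac1{2T}\Big)\hat A_t-\frac\varrho T,\qquad\hat A_0=4.$$
This solution decreases, and $\hat A_T\to4e^{-1/2}-\beta\varrho>1.6$. Thus, with probability tending to one, $A_t$ never leaves the interval. Since $A$ is bounded, $S_T\to4e^{-1/2}-\beta\varrho$.

**Part 3.** The function $a$ is bounded and Lipschitz. The formula for $S_T$ therefore follows from part 2 and Theorem 4, with $\kappa=n^{-1/2}$.

For the budget, note that $\mathbb E_tv_t=O(\|w_t\|)$, so $\mathbb E\langle v_t,u_{t-1}\rangle=o(1)$. Lemma 4 then gives
$$\mathbb E\langle u_t,u_{t-1}\rangle=1-\theta+O(n^{-1/2})+o(1),$$
uniformly over $T^{1/4}\le t<T$. The claim follows from $\|u_t-u_{t-1}\|^2=2-2\langle u_t,u_{t-1}\rangle$. ∎
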